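\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Randomize Once, Shuffle Adaptively:\\ The Optimal Privacy Budget of Query-Dependent Attribute Shuffling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The BUDS architecture collects a table and then, for each query, ties the relevant attributes together and shuffles them. We determine how private this design can be when noise is added only once, at collection. Suppose that a batch contains $N$ noisy rows, either reports under attribute-wise randomized response or uniformly random decoys. An analyst adaptively chooses $q$ overlapping blocks of attributes, each of bounded size, and receives their exact histograms. For a fixed alphabet and noise rate, $\delta\le 1/N$, and $q\ln(1/\delta)$ at most a small multiple of $N$, we prove that the privacy budget is
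\[
\epsilon=\Theta\Big(\sqrt{q\ln(1/\delta)/N}\Big),
\]
however many attributes the table has. The lower bound holds for every encoder that admits bounded unbiased estimates, even one that draws fresh noise for each query. Reusing the noise against an adaptive analyst therefore costs only a constant factor. The upper bound rests on a pointwise approximate log-convexity inequality for the joint law of the marginals of a random table, valid from $O(q\ln q)$ rows onwards.
\end{abstract}

\section{Introduction}
A crowd-sourced survey is usually collected once and analysed many times. The questions are not known at collection, and each one depends on the answers to the earlier ones. BUDS, proposed by Sengupta, Paul and Mishra~\cite{buds}, is designed for this situation. It waits for a query, ties together the attributes that the query needs, and shuffles the tied block separately from the other attributes, one batch of rows at a time.

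For $t$ batches of $n_1$ rows and $S$ shufflers, the budget stated in~\cite{buds} is $\epsilon=\ln[t/(n_1-1)^S]$. This cannot be a differential privacy (DP) guarantee, because one-hot encoding is deterministic and shuffling preserves histograms. Two tables that differ in one entry can be told apart with certainty, so some noise is necessary.

The repair that keeps the architecture intact is to add the noise once, at collection. Users need not be contacted again, and all answers agree with one fixed table. Its privacy, however, does not follow from composition theorems, which need fresh randomness in every round. Blocks that share an attribute also share its noise. Moreover, the analyst can use what she has learned about the noise to choose the next block.

This work settles how far the repaired architecture can go. Its contributions are:
\begin{itemize}
\item A three-point inequality for the joint law of overlapping marginals of a random table. It holds at every lattice point, and the rows need not be identically distributed (Theorem~\ref{thm:three}).
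\item A privacy theorem for adaptive analysts: $O(q\ln q+q\ln(2/\delta)/\epsilon^2)$ noisy rows protect against $q$ blocks (Theorem~\ref{thm:priv}). With decoy rows, the error of a count has the same order as for the central Gaussian mechanism (Theorem~\ref{thm:loss}).
\item A matching lower bound for every list of $q$ distinct blocks and every encoder with bounded unbiased estimates (Theorem~\ref{thm:lower}). It holds for any number of shufflers and batches.
\end{itemize}

Section~\ref{rw} reviews earlier work and Section~\ref{arch} defines the mechanism. Section~\ref{privacy} proves privacy. Section~\ref{utility} bounds the loss and proves the lower bound. Section~\ref{result} combines these results and gives an example that marks their limit.

\section{Related Work}\label{rw}
RAPPOR~\cite{rappor} stores a permanent randomized response, so that repeated reports cannot average the noise away. PROCHLO~\cite{prochlo} places a shuffler between the users and the analyst. That shuffling amplifies local privacy was shown in~\cite{efmrtt,csuzz,blanket}. Feldman, McMillan and Talwar~\cite{fmt} obtained the bound $O(e^{\epsilon_0/2}\sqrt{\ln(1/\delta)/n})$ for $n$ reports that are each $\epsilon_0$-locally private. For $\delta=0$, a single-message shuffle gives no amplification~\cite{bc}.

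These results apply to our problem in two ways. One can treat a whole row of $k$ randomized attributes as one report. Then $\epsilon_0=\Theta(k)$, and the batch must be exponentially large in $k$. Or one can randomize the raw data again for each query and use advanced composition~\cite{drv}. This needs only $\tilde O(q/\epsilon^2)$ rows, but it gives up one-time collection and the permanent local guarantee.

The closest privacy work is that of Erlingsson et al.~\cite{esa}. They split a record into separately shuffled attribute fragments, and they study re-randomized reports of a permanent response. Their attribute fragments do not overlap. Fake users were used to protect a single histogram by Cheu and Zhilyaev~\cite{cz}. Ding et al.~\cite{ding} add Gaussian noise to a table and rotate it at random, which amounts to releasing the noisy Gram matrix. That is a fixed second-order release, analysed through rotation invariance.

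On the probabilistic side, Kuperberg, Lovett and Peled~\cite{klp} prove a local central limit theorem that covers the marginals of uniformly chosen rows. Their general theorem asks for at least $d^6$ rows for $d$ statistics. We prove an inequality in place of an asymptotic formula, but we need only $O(d\ln d)$ rows.

Several ideas in our proof are borrowed. Passing to two independent copies is a classical route to correlation inequalities. Regev and Stephens-Davidowitz~\cite{rs} use it to prove an exact analogue of Theorem~\ref{thm:three} for lattice Gaussians. Fourier analysis of random signed sums is used in discrepancy theory~\cite{hr}. We also use decoupling as in~\cite{ctv}, the small-ball method~\cite{km}, and the perceptron covering argument of~\cite{zhang}.

\section{Architecture}\label{arch}
The table has $n$ rows and $k$ attributes, with values in $\Omega=\{0,\dots,K-1\}$, where $K\ge2$. It is divided into $t$ public batches of $n_1$ rows. Two tables are adjacent if they differ in one row, called the \emph{target}. A mechanism is $(\epsilon,\delta)$-DP if, for every analyst and all adjacent tables, the laws $P,P'$ of the analyst's view satisfy $P'(\mathcal E)\le e^\epsilon P(\mathcal E)+\delta$ for all events $\mathcal E$.

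\subsection{Collecting Data with One-Time Noise}
Fix $p>0$. A random row is \emph{noisy} if its entries are independent and each entry takes each value of $\Omega$ with probability at least $p$. In particular $K\le1/p$. There are two natural ways to obtain such rows.
\begin{itemize}
\item \emph{Randomized response.} Each user passes each attribute, independently and once, through a channel whose transition probabilities are all at least $p$. The target then shares its batch with $N=n_1-1$ noisy rows, whose laws depend on the data.
\item \emph{Decoys.} The true rows are left unchanged, and $N$ secret, independent, uniformly random rows are added to each batch. Here $p=1/K$.
\end{itemize}
The resulting values may be stored in one-hot form, which does not affect the analysis.

\subsection{Shuffling}
A \emph{block} is a nonempty set of at most $m$ attributes that are moved by one permutation. The analyst names a block and receives its rows, permuted uniformly and afresh within each batch. She then names the next block, and so on. Each report is equivalent to the histograms of the block in the $t$ batches. Repeating a block reveals nothing new, so $q$ bounds the number of \emph{distinct} blocks.

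This is the iterative shuffling of~\cite{buds}. If the attributes outside the query are also published, singly or in groups, then these count as blocks too. The cumulative variant of~\cite{buds} can be simulated from the same histograms, so our upper bound covers it. We omit the step of~\cite{buds} that repeats the collection when the loss is large.

\medskip\noindent
\textbf{Example 1:} An analyst building a decision tree asks for \{Age, Diagnosis\} and \{Weight, Diagnosis\}. She sees that Age is the better predictor and asks for \{Age, Height, Diagnosis\}. All three reports contain the same noisy Diagnosis column, and the choice of the third depends on that noise.

\section{Privacy}\label{privacy}
We first study a fixed list of blocks and then pass to adaptive analysts. The letters $c,C$ denote positive constants that depend only on $m$ and $p$ and may change from line to line. We write $\|x\|$ for the distance from $x\in\R$ to the nearest integer. Three published facts are used.
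\begin{itemize}
\item[(F1)] (Pr\'ekopa--Leindler; see~\cite{bl}.) If nonnegative measurable functions on $\R^d$ satisfy $f(\frac{\xi+\xi'}2)^2\ge f_1(\xi)f_2(\xi')$ for all $\xi,\xi'$, then $(\int f)^2\ge\int f_1\int f_2$.
\item[(F2)] (Brascamp--Lieb~\cite{bl}.) If $A$ is positive definite, a probability density equal to $e^{-\xi^\top A\xi/2}$ times a log-concave function has covariance at most $A^{-1}$.
\item[(F3)] (Hypercontractivity~\cite[Chapter 10]{od}.) If $z$ is a noisy row and $f$ is a sum of functions of at most $m$ entries each, then $\E f(z)^4\le C(\E f(z)^2)^2$.
\end{itemize}

Fix between $1$ and $q$ blocks. For every nonempty set $B$ contained in one of them and every $r\in(\Omega\setminus\{0\})^B$, take the feature $\mathbf 1[z_B=r]$. Let $\phi(z)\in\{0,1\}^d$ list these features, so that $d\le K^mq$. Together with the constant $1$, they form a basis of the span of all functions of a single block. Hence, when the number of rows is known, the histograms of the blocks and the sum of $\phi$ over the rows determine each other.

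Let $z_1,\dots,z_N$ be independent noisy rows, with $N\ge2$, and let $z_1',\dots,z_N'$ be an independent copy of this sequence. Put $w_i=\phi(z_i)-\phi(z_i')$. For $\xi\in\R^d$ define
\[
\sigma_i(\xi)=\sqrt{\Var\ip{\xi}{\phi(z_i)}},\qquad
\rho_i(\xi)=\min\Big\{1,\ \min_{\lambda\in\Z^d}\sigma_i(\xi-\lambda)\Big\},
\]
and let $\sigma=\min_i\sigma_i$ and $\rho=\min_i\rho_i$. Each $\sigma_i$ is a Euclidean norm. Each $\rho_i$ is subadditive and $\Z^d$-periodic.

\begin{lemma}[Range]\label{lem:range}
Let $L=2\sqrt{dp^{-m}}$. For all rows $u,u'$ and all $\xi$, we have $|\ip{\xi}{\phi(u)-\phi(u')}|\le L\sigma(\xi)$.
\end{lemma}
\begin{proof}
Fix $i$. For each entry of $z_i$, choose a basis of the functions on $\Omega$ that contains $1$ and is orthonormal under the law of that entry. Its elements are bounded by $p^{-1/2}$. The centred function $\ip{\xi}{\phi}-\E\ip{\xi}{\phi(z_i)}$ lies in the span of $d$ orthonormal products of these elements, each bounded by $p^{-m/2}$. By Cauchy--Schwarz, its absolute value is everywhere at most $\sqrt{dp^{-m}}\,\sigma_i(\xi)$.
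\end{proof}

\begin{lemma}[Anti-concentration modulo one]\label{lem:anti}
There is $c_1=c_1(m,p)\in(0,1]$ such that $\Pr[\,\|\ip{\xi}{w_i}\|\ge c_1\rho_i(\xi)\,]\ge c_1$ for all $i$ and $\xi$.
\end{lemma}
\begin{proof}
Write $z=z_i$, $z'=z_i'$ and $D(\xi)=(\E\|\ip{\xi}{w_i}\|^2)^{1/2}$. The function $D$ is subadditive and $\Z^d$-periodic, and $D\le\sqrt2\,\sigma_i$. For an attribute $a$ and a value $r\ne0$, put $y_{a,r}=\mathbf 1[z_a=r]-\mathbf 1[z_a'=r]$.

\emph{Step 1: linear forms.} Let $X=\sum_{a,r}\alpha_{a,r}y_{a,r}$ and $\omega(X)=\min\{1,\sum\|\alpha_{a,r}\|^2\}$. We claim that
\begin{equation}\label{eq:lin}
\E\|X\|^2\ge c\,\omega(X),\qquad \E\|X\|^4\le12\,\omega(X)^2 .
\end{equation}
We may assume $|\alpha_{a,r}|\le1/2$. The terms $X_a=\sum_r\alpha_{a,r}y_{a,r}$ are independent. Each is a difference of two i.i.d.\ variables, so it is symmetric and $\E\cos2\pi X_a\ge0$. The disjoint events $\{z_a=r,\ z_a'=0\}$ have probability at least $p^2$, and $1-\cos2\pi x\ge8x^2$ for $|x|\le1/2$. Thus $\E\cos2\pi X_a\le1-8p^2\sum_r\alpha_{a,r}^2$, and
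\[
2\pi^2\,\E\|X\|^2\ge1-\E\cos2\pi X\ge1-\exp\Big(-8p^2\sum\alpha_{a,r}^2\Big).
\]
Also $X_a^2\le2\sum_r\alpha_{a,r}^2$, so $\E X^4\le12(\sum\alpha_{a,r}^2)^2$. Since $\|X\|\le\min\{1,|X|\}$, this proves~\eqref{eq:lin}.

For a finite family of such forms, $\sum_X\|X\|^2$ therefore has mean at least $c\sum_X\omega(X)$ and $L^2$ norm at most $\sqrt{12}\sum_X\omega(X)$. The Paley--Zygmund inequality gives
\begin{equation}\label{eq:fam}
\E\min\Big\{1,\sum_X\|X\|^2\Big\}\ge c\min\Big\{1,\sum\|\alpha\|^2\Big\},
\end{equation}
where the last sum runs over all coefficients of all the forms.

\emph{Step 2: top coefficients.} Say that $\xi$ has degree at most $j$ if $\xi_{B,r}=0$ whenever $|B|>j$. For such $\xi$, with $1\le j\le m$, let $T=\sum_{|B|=j}\sum_r\|\xi_{B,r}\|^2$. We claim that
\begin{equation}\label{eq:top}
\min\{1,T\}\le C D(\xi)^2 .
\end{equation}
Colour the attributes with $j$ colours, and call a $j$-set rainbow if it has all the colours. By averaging, some colouring puts at least a fraction $j!/j^j$ of $T$ on rainbow sets. For a set $J$ of colours, let $z^J$ agree with $z$ on the colours in $J$ and with $z'$ elsewhere. Then
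\[
M:=\sum_J(-1)^{j-|J|}\ip{\xi}{\phi(z^J)}=\sum_{B\text{ rainbow}}\ \sum_r\xi_{B,r}\prod_{a\in B}y_{a,r_a}.
\]
Each $z^J$ has the law of $z$. The signs sum to zero, so we may subtract $\phi(z'')$ from each $\phi(z^J)$, where $z''$ is a third independent copy. Hence $\E\|M\|^2\le4^jD(\xi)^2$.

Now substitute the random values of $y$ into the polynomial $M$, one colour at a time. At each stage the new coefficients are linear forms in the variables of that colour, and the coefficients of these forms are exactly the old coefficients. Applying~\eqref{eq:fam} conditionally $j$ times gives $\E\|M\|^2\ge c\min\{1,T\}$. This proves~\eqref{eq:top}.

\emph{Step 3: all coefficients.} We show that $\rho_i(\xi)\le CD(\xi)$ by induction on the degree $j$. Degree $0$ means $\xi=0$. If $T\ge1$, the claim follows from~\eqref{eq:top}. Otherwise let $\tilde\xi_{B,r}\in[-\frac12,\frac12]$ be congruent to $\xi_{B,r}$ modulo one, and set
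\[
Q(z)=\sum_{|B|=j}\sum_r\tilde\xi_{B,r}\prod_{a\in B}\big(\mathbf 1[z_a=r_a]-\Pr[z_a=r_a]\big).
\]
Then $Q=\ip{\theta}{\phi}+\text{const}$ for some $\theta\in\R^d$. Terms with different $B$ are orthogonal, so $\sigma_i(\theta)^2\le K^jT\le CD(\xi)^2$. Modulo $\Z^d$, the vector $\xi-\theta$ has degree at most $j-1$. Therefore
\[
\rho_i(\xi)\le\sigma_i(\theta)+\rho_i(\xi-\theta)\le\sigma_i(\theta)+C\big(D(\xi)+\sqrt2\,\sigma_i(\theta)\big)\le CD(\xi).
\]

Finally, (F3) applied to $\xi-\lambda$, for the best $\lambda\in\Z^d$, gives $\E\|\ip{\xi}{w_i}\|^4\le C\rho_i(\xi)^4$. The Paley--Zygmund inequality completes the proof.
\end{proof}

Put $\kappa=c_1^3/8$. Call $(w_1,\dots,w_N)$ \emph{good} if, for every $\xi\in\R^d$,
\begin{equation}\label{eq:good}
\sum_i\|\ip{\xi}{w_i}\|^2\ge\kappa N\rho(\xi)^2
\qquad\text{and}\qquad
\sum_i\ip{\xi}{w_i}^2\ge\kappa N\sigma(\xi)^2 .
\end{equation}

\begin{lemma}[Good differences]\label{lem:good}
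If $N\ge Cd\ln N$, then $(w_i)$ is good with probability at least $1-e^{-cN}$.
\end{lemma}
\begin{proof}
Consider the $N^{2d}$ points $\xi$ of $N^{-2}\Z^d/\Z^d$. By Lemma~\ref{lem:anti} and the Chernoff bound, except with probability $N^{2d}e^{-c_1N/8}\le e^{-cN}$, each of them has at least $c_1N/2$ indices $i$ with $\|\ip{\xi}{w_i}\|\ge c_1\rho(\xi)$. Assume this event.

Let $r_0=1/(4L)$. For large $C$ we have $4/N\le c_1r_0$. Rounding any $\xi$ to the grid changes $\rho(\xi)$ and each $\ip{\xi}{w_i}$ by at most $d/N^2\le1/N$. So if $\rho(\xi)\ge r_0$, at least $c_1N/2$ indices have $\|\ip{\xi}{w_i}\|\ge c_1\rho(\xi)/2$. The first inequality of~\eqref{eq:good} holds for these $\xi$.

The second inequality is homogeneous, so assume $\sigma(\xi)=r_0$. Suppose that $\sigma(\xi-\lambda)<r_0$ for some $\lambda\in\Z^d$. By Lemma~\ref{lem:range}, all the integers $\ip{\lambda}{\phi(u)-\phi(u')}$ then have absolute value at most $1/2$. Thus $\ip{\lambda}{\phi}$ is constant and $\lambda=0$, a contradiction. Hence $\rho(\xi)=r_0$, and the second inequality follows from the first.

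Lastly, if $\rho(\xi)<r_0$, translate $\xi$ by $\Z^d$ so that $\sigma(\xi)=\rho(\xi)$. Then $|\ip{\xi}{w_i}|\le1/4$ for all $i$, and the first inequality follows from the second.
\end{proof}

The next lemma is the main step. With so few rows, we cannot evaluate its Fourier integral by a Gaussian approximation. Instead, we compare each part of the integral with the central part, whose value is never needed.

\begin{lemma}[Random swaps]\label{lem:swap}
Let $N\ge Cd\ln N$, and let $(w_i)$ be a fixed good sequence with $\sum_iw_i=0$. Let $Y=\sum_ib_iw_i$, where the $b_i\in\{0,1\}$ are independent fair bits. For every $v=\phi(u')-\phi(u)$,
\[
\Pr[Y=0]\le e^{Cd/N}\Pr[Y=v]+3e^{-\kappa N/2}.
\]
\end{lemma}
\begin{proof}
Put $E_0=\kappa N/(4L^2)$. By the hypothesis on $N$, we may assume $E_0\ge10^5\ln(2N+1)$. Since $\sum_iw_i=0$, the characteristic function of $Y$ is real:
\begin{equation}\label{eq:fourier}
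F(\xi)=\E e^{2\pi\mathrm i\ip{\xi}{Y}}=\prod_i\cos\pi\ip{\xi}{w_i},
\qquad
\Pr[Y=v]=\int_{\R^d/\Z^d}F(\xi)\cos2\pi\ip{\xi}{v}\,d\xi .
\end{equation}
Let $W$ be the matrix with rows $w_i$. It is injective by~\eqref{eq:good}. For $h\in\Z^N$ define the \emph{cell}
\[
\mathcal C_h=\{\xi:\ |\ip{\xi}{w_i}-h_i|<1/2\text{ for all }i\}.
\]
Cells are bounded, and $\Z^d$ acts freely on the nonempty ones by translation. Choosing one cell from each orbit gives a fundamental domain, up to a null set.

Let $g(x)=\prod_i\cos\pi x_i$ on $(-\frac12,\frac12)^N$, and $g=0$ elsewhere. Then $g(W\xi-h)$ equals $|F(\xi)|$ on $\mathcal C_h$ and vanishes outside it. Let $Z_h$ be its integral. Let $H_h$ be its maximum, the \emph{height} of the cell, and call a maximizer a \emph{peak}.

\emph{Step 1: $Z_h\le H_hZ_0$.} The identity $\cos(\alpha+\beta)\cos(\alpha-\beta)=\cos^2\alpha\cos^2\beta-\sin^2\alpha\sin^2\beta$ gives
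\[
g(x+x')\,g(x-x')\le g(x)^2g(x')^2 .
\]
Here we use that if $x\pm x'$ lie in the cube, then so do $x$ and $x'$. Take $x=W(\xi+\xi')/2$ and $x'=W(\xi-\xi')/2-h$. Then
\[
g(W\xi-h)\,g(W\xi'+h)\le H_h^2\;g\big(W(\xi+\xi')/2\big)^2 .
\]
Since $g$ is even, both factors on the left have integral $Z_h$. Now (F1) gives the claim.

\emph{Step 2: there are few high cells.} Take a cell of height at least $e^{-E}$, where $E<\kappa N$, and a peak $\xi$. Since $|\cos\pi x|\le e^{-\|x\|^2}$, goodness gives $\kappa N\rho(\xi)^2\le E$. After translating the cell, we thus have $\sigma_i(\xi)^2\le E/(\kappa N)$ for some $i$. If $E<E_0$, Lemma~\ref{lem:range} puts $\xi$ in $\mathcal C_0$. So every orbit other than that of $\mathcal C_0$ has height at most $e^{-E_0}$.

For $E_0\le E<\kappa N$, we claim that at most $e^{E/2}$ orbits have height at least $e^{-E}$. Let $\gamma=1/100$. In the inner product belonging to $\sigma_i$, the functional $\ip{\cdot}{w_j}$ is represented by a vector $a_j$ of norm at most $L$. Start from $\theta=0$. While some $j$ has $|\ip{\xi-\theta}{w_j}|>\gamma$, add $\pm\gamma a_j/L^2$ to $\theta$, using the sign of $\ip{\xi-\theta}{w_j}$. Each step lowers $\sigma_i(\xi-\theta)^2$ by at least $\gamma^2/L^2$, so there are at most $2500E/E_0$ steps. Including the choice of $i$, the number of possible final points $\theta$ is at most
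\[
N(2N+1)^{2500E/E_0}\le e^{E/10}.
\]
Fix a final point $\theta$ reached from such a peak $\xi$. Let $I$ be the set of $j$ for which $\ip{\theta}{w_j}$ is within $\gamma$ of $\Z+\frac12$. The point $\theta$ determines $h_j$ for $j\notin I$, and leaves at most two choices for $j\in I$. Each $j\in I$ has $|\cos\pi\ip{\xi}{w_j}|\le2\pi\gamma<e^{-2}$, so $|I|\le E/2$. There are therefore at most $e^{E/10}2^{E/2}\le e^{E/2}$ orbits, as claimed.

Group the orbits other than that of $\mathcal C_0$ by height. Those of height at least $e^{-\kappa N/2}$ have total height at most
\[
\sum_{j\ge0}e^{-(E_0+j)}e^{(E_0+j+1)/2}\le5e^{-E_0/2}\le10/E_0 .
\]
On the remaining ones $|F|\le e^{-\kappa N/2}$, and their total volume is at most $1$. By Step 1, the integral of $|F|$ over the part of the torus outside $\mathcal C_0$ is at most $10Z_0/E_0+e^{-\kappa N/2}$.

\emph{Step 3: the central cell.} The function $e^{\pi^2x^2/2}\cos\pi x$ is log-concave on $(-\frac12,\frac12)$. So (F2) applies to the even density $g(W\xi)/Z_0$, with $A=\pi^2W^\top W$. By Lemma~\ref{lem:range} and~\eqref{eq:good},
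\[
v^\top(W^\top W)^{-1}v=\sup_{\xi\ne0}\frac{\ip{\xi}{v}^2}{\sum_i\ip{\xi}{w_i}^2}\le\frac{L^2}{\kappa N}=\frac1{4E_0}.
\]
Since $\cos x\ge1-x^2/2$, the cell $\mathcal C_0$ contributes at least $(1-1/(2E_0))Z_0$ to the integral in~\eqref{eq:fourier}. Altogether,
\[
\Pr[Y=0]\le(1+10/E_0)Z_0+e^{-\kappa N/2},\qquad
\Pr[Y=v]\ge(1-11/E_0)Z_0-e^{-\kappa N/2}.
\]
Eliminating $Z_0$ proves the lemma with the factor $e^{25/E_0}=e^{Cd/N}$.
\end{proof}

\begin{theorem}[Three-Point Inequality]\label{thm:three}
Let $N\ge Cd\ln N$, and let $\mu$ be the law of $\sum_{i=1}^N\phi(z_i)$. For every $s\in\Z^d$ and every $v=\phi(u')-\phi(u)$,
\[
\mu(s)^2\le e^{Cd/N}\mu(s-v)\,\mu(s+v)+e^{-cN}.
\]
\end{theorem}
\begin{proof}
Let $U=\sum_i\phi(z_i)$ and $U'=\sum_i\phi(z_i')$. Then
\[
\mu(s)^2=\Pr[U=U'=s],\qquad \mu(s-v)\mu(s+v)=\Pr[U=s-v,\ U'=s+v].
\]
Condition on the $N$ unordered pairs $\{z_i,z_i'\}$. Each pair is then in uniformly random order, independently of the others. The pairs determine whether $(w_i)$ is good, because a swap only changes the sign of $w_i$.

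Suppose that $(w_i)$ is good and that some ordering gives $U=U'=s$. Define the $w_i$ by that ordering, so that $\sum_iw_i=0$. Swapping the pairs with $b_i=1$ gives $U=s-Y$ and $U'=s+Y$. The two conditional probabilities are thus $\Pr[Y=0]$ and $\Pr[Y=v]$, and Lemma~\ref{lem:swap} compares them. If no such ordering exists, the first conditional probability is zero. Average over the pairs, and use Lemma~\ref{lem:good} for those that are not good.
\end{proof}

An adaptive analyst can steer the transcript to points that are exponentially unlikely for the list of blocks she ends up with. Theorem~\ref{thm:three} still applies there, and its additive error is small enough to be summed over all transcripts.

\begin{theorem}[Adaptive Iterative Shuffling]\label{thm:priv}
Let $0<\epsilon\le1$ and $0<\delta<1$. Either mechanism of Section~\ref{arch} is $(\epsilon,\delta)$-DP against $q$ adaptively chosen blocks, provided that
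\begin{equation}\label{eq:N}
N\ge Cq\Big(\ln q+\frac{\ln(2/\delta)}{\epsilon^2}\Big).
\end{equation}
\end{theorem}
\begin{proof}
By enlarging $C$ in~\eqref{eq:N}, we can make $N/(q\ln N)$ exceed any given constant. Let $z_1,\dots,z_N$ be the noisy rows that share the target's batch. Condition on the analyst's coins, on the target's encodings $u,u'$ under the two inputs, and on all remaining rows. It suffices to prove the privacy inequality under this conditioning. The analyst is now deterministic and sees histograms of $N+1$ rows.

For $j\in\Z$, let $\mathcal T_j$ be the signed table in which each $z_i$ has weight $1$, the row $u$ has weight $1-j$, and the row $u'$ has weight $j$. The real tables are $\mathcal T_0$ and $\mathcal T_1$. The others are used only in the analysis.

Let $\tau$ range over the transcripts that are possible under $\mathcal T_1$. There are at most $(N+1)^{K^mq}$ of them. Let $a_j(\tau)$ be the probability that $\mathcal T_j$ has the histograms listed in $\tau$ on the blocks listed in $\tau$. We must show that $\sum_\tau(a_1(\tau)-e^\epsilon a_0(\tau))_+\le\delta$.

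At the first place where two transcripts differ, they give different answers for the same block. Hence
\begin{equation}\label{eq:total}
\sum_\tau a_j(\tau)\le1\qquad\text{for every }j\in\Z .
\end{equation}
Fix $\tau$, and define $\phi$, $\mu$ and $v$ from its blocks. All the $\mathcal T_j$ have total weight $N+1$, so $a_j=\mu(s-jv)$ for some $s\in\Z^d$. By Theorem~\ref{thm:three}, with $\eta=Cq/N\ge1/N$,
\[
a_j^2\le e^{\eta}a_{j-1}a_{j+1}+e^{-cN}.
\]
Call $\tau$ \emph{light} if $(1-e^{-\eta})a_1^2<e^{-cN}$. The sum of $a_1$ over the light transcripts is at most $(N+1)^{K^mq}\sqrt{2N}\,e^{-cN/2}\le e^{-cN/4}$.

Suppose that $\tau$ is not light and that $a_1>e^\epsilon a_0$. Whenever $a_j\ge a_1$, we have $a_{j-1}a_{j+1}\ge e^{-2\eta}a_j^2$. In particular $a_0>0$. Let $J=\lfloor\epsilon/(4\eta)\rfloor$. By induction,
\[
a_{j+1}/a_j\ge e^{\epsilon-2\eta j}\ge e^{\epsilon/2}\qquad(0\le j\le J).
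\]
Thus $a_1\le e^{-\epsilon J/2}a_{J+1}$. By~\eqref{eq:total}, the sum of $a_1$ over these transcripts is at most $e^{-\epsilon J/2}\le2e^{-\epsilon^2/(8\eta)}$. In total,
\[
\sum_\tau(a_1-e^\epsilon a_0)_+\le3e^{-c\epsilon^2N/q}\le\delta. \qedhere
\]
\end{proof}

\section{Utility}\label{utility}
As in~\cite{buds}, the loss is the absolute difference between a true count and its reported value. A count is specified by a predicate $f$ of at most $m$ attributes. There are at most $\Gamma=k^m2^{K^m}$ such predicates. When the attributes are binary, we write their values as $\pm1$ and put $\chi_A(x)=\prod_{a\in A}x_a$.

\begin{theorem}[Loss Bound]\label{thm:loss}
Each count has an unbiased estimate, computed from any block that contains its attributes, with the following property. With probability at least $1-\beta$, the losses of all counts are simultaneously at most
\begin{enumerate}
\item $\sqrt{(tN/2)\ln(2\Gamma/\beta)}$, with decoys;
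\item $(1-2p)^{-m}\sqrt{2n\ln(2\Gamma/\beta)}$, with binary randomized response of flip probability $p<1/2$.
\end{enumerate}
In particular, these bounds hold for adaptively chosen counts.
\end{theorem}
\begin{proof}
With decoys, subtract their expected contribution. The error is a centred sum of $tN$ independent bits. With randomized response, evaluate the multilinear extension of $f$ at $z_i/(1-2p)$ and sum over the rows. Each term is unbiased. It is a combination of values of $f$ whose weights have absolute sum at most $(1-2p)^{-m}$. In both cases, apply Hoeffding's inequality and a union bound.
\end{proof}

Take one batch, $\delta\le1/(2q)$, and the least number of decoys allowed by~\eqref{eq:N}. Each fixed count then has standard deviation $O(\sqrt{q\ln(1/\delta)}/\epsilon)$, independently of $n$. This is the order attained by the central Gaussian mechanism; see~\cite{su} for its optimality on one-way marginals.

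We now show that no choice of blocks, and no other encoder with bounded unbiased estimates, improves the rate of Theorem~\ref{thm:priv}. The encoder below is arbitrary. It may correlate the attributes, use any alphabet, or produce a separate fresh message for each block.

\begin{theorem}[Lower Bound]\label{thm:lower}
Let $A_1,\dots,A_q$ be distinct nonempty sets of binary attributes. Suppose that the rows of a batch, including any decoys, are encoded independently, and that at most $N$ of the encoded rows are random. Each encoded row has one message for each $j\le q$, and the histogram of the $j$th messages is published. Suppose that there are functions $e_j$ of the $j$th message such that the target's encoding $R(x)$ satisfies
\[
\E\,e_j(R(x))=\chi_{A_j}(x)\ \text{ for all }x,\qquad |e_j|\le G .
\]
If $N\ge(400G^2)^5$, $0<\delta\le1/N$, and the release is $(\epsilon,\delta)$-DP, then
\[
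\epsilon\ge\frac1{200G^2}\min\Big\{1,\sqrt{q\ln(1/\delta)/N}\Big\}.
\]
\end{theorem}
\begin{proof}
Note that $G\ge1$. Fix the other inputs. Let $P_0$ be the law of the release when the target, row $1$, has the all-ones input, and let $P_x$ be its law when the target has input $x$. Put
\[
f_x=\sum_j\chi_{A_j}(x)e_j,\qquad T_i=f_x(z_i)-\E_0f_x(z_i),
\]
where $z_i$ is the $i$th encoded row. Then $|T_i|\le2Gq$, and $\sum_iT_i$ is a function of the release. Define
\[
\Delta=\E_xT_1=q-\sum_j\chi_{A_j}(x),\qquad V_1=\E_0T_1^2,\qquad V=\sum_i\E_0T_i^2 .
\]
For uniformly random $x$, the characters are orthonormal and have mean zero. So $\Delta$ has mean $q$, while $V_1$ and $V$ have means at most $G^2q$ and $NG^2q$. Fix $x$ with
\[
\Delta-\frac{V_1}{4G^2}-\frac{V}{4NG^2}\ge\frac q2 .
\]
Since $\Delta\le2q$, we obtain $\Delta\ge q/2$, $V_1\le6G^2q$ and $V\le6NG^2q$.

Let $s=\min\{1,\sqrt{q\ln(1/\delta)/N}\}$, $\lambda=s/(24G^2q)$ and $\Phi=\exp(\lambda\sum_iT_i)$. Then $4\lambda|T_i|\le1/3$. We use independence, Jensen's inequality, and $e^y\le1+y+y^2$ for $|y|\le1$. These give $\E_0\Phi\ge1$ and
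\[
\frac{\E_x\Phi}{\E_0\Phi}\ge e^{\lambda\Delta-\lambda^2V_1}\ge e^{s/(96G^2)},
\qquad
\E_x\Phi^4\le e^{1/3+16\lambda^2V}\le e^{1/3}\delta^{-1/6}.
\]
The measure $(P_x-e^\epsilon P_0)_+$ is at most $P_x$ and has mass at most $\delta$. By H\"older's inequality,
\[
\E_x\Phi\le e^\epsilon\,\E_0\Phi+\delta^{3/4}(\E_x\Phi^4)^{1/4}\le e^\epsilon\,\E_0\Phi+2N^{-0.7}.
\]
Since $s\ge N^{-1/2}$, the assumption on $N$ gives $2N^{-0.7}\le s/(192G^2)$. Therefore
\[
e^\epsilon\ge e^{s/(96G^2)}-\frac{s}{192G^2}\ge e^{s/(192G^2)}. \qedhere
\]
\end{proof}

\section{Result and Discussion}\label{result}
The upper and lower bounds meet.

\begin{corollary}[Optimal Privacy Budget]\label{cor}
Fix $m$, and use binary randomized response with a fixed flip probability $p\in(0,\frac12)$. Let $n_1\ge C$, $0<\delta\le1/n_1$ and $q\ln(1/\delta)\le cn_1$. Then the least $\epsilon$ for which iterative shuffling is $(\epsilon,\delta)$-DP is
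\[
\Theta\Big(\sqrt{q\ln(1/\delta)/n_1}\Big),
\]
both for an adaptive analyst and for every fixed list of $q$ distinct blocks. The same holds for $N$ binary decoys, with $N$ in place of $n_1$.
\end{corollary}
\begin{proof}
Since $\ln q\le\ln(1/\delta)$, the upper bound follows from Theorem~\ref{thm:priv}. For the lower bound, apply Theorem~\ref{thm:lower} with $e_j=(1-2p)^{-|A_j|}\chi_{A_j}$ for randomized response, and with $e_j=\chi_{A_j}$ for decoys.
\end{proof}

Up to constants, the budget depends on the blocks only through their number. It does not matter how they overlap or how they are chosen. The factor $(n_1-1)^S$ of~\cite{buds} has no counterpart, since the lower bound holds even when each block has its own shuffler. Letting $\delta\to0$ in Theorem~\ref{thm:lower} also shows that a pure budget stays above $1/(200G^2)$, however large the batch is. Table~\ref{tab} compares the available guarantees.

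\begin{table}[htbp]
\centering
\caption{Noisy rows per batch for $q$ blocks, with fixed $m,p,G$, small $\epsilon$ and $\delta\le1/N$}\label{tab}
\begin{tabular}{|l|c|c|}
\hline
\textbf{Analysis} & \textbf{Noise} & \textbf{Rows}\\\hline
Amplification of the whole row~\cite{fmt} & drawn once & $e^{O(k)}\ln(1/\delta)/\epsilon^2$\\\hline
Amplification and composition~\cite{fmt,drv} & fresh for each block & $\tilde O(q/\epsilon^2)$\\\hline
Theorem~\ref{thm:priv} (adaptive blocks) & drawn once & $O(q\ln(1/\delta)/\epsilon^2)$\\\hline
Theorem~\ref{thm:lower} (fixed blocks) & either & $\Omega(q\ln(1/\delta)/\epsilon^2)$\\\hline
\end{tabular}
\end{table}

The usual amplification theorems assume only local privacy. When the noise is reused, that assumption cannot replace the lower bound $p$ on the probability of each report.

\medskip\noindent
\textbf{Example 2:} Take one batch of $n$ rows. Attribute $0$ is reported as a flag with probability $1/n$, whatever the input, so it is perfectly private. Attributes $1,\dots,q$ are flipped with probability $1/4$, where $q=\lceil8\ln(40n)\rceil$. The blocks are $\{0,a\}$ for $1\le a\le q$.

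Let $\mathcal E$ be the event that exactly one row is flagged and that its $q$ reports have a nonnegative sum. The analyst can recognize $\mathcal E$, because the flag links that row across all the blocks. If every input is $-1$, Hoeffding's inequality gives $\Pr[\mathcal E]\le e^{-q/8}\le1/(40n)$. If the target's inputs are changed to $+1$, then
\[
\Pr[\mathcal E]\ge\frac1n\Big(1-\frac1n\Big)^{n-1}\big(1-e^{-q/8}\big)\ge\frac1{2en}.
\]
So $\epsilon=1$ forces $\delta\ge1/(10n)$ after only $O(\ln n)$ pairs of attributes. With fresh noise for each block, the same channels achieve $\delta=e^{-\Omega(n/\ln^2n)}$, by~\cite{fmt} and basic composition.

\section{Future Scope and Conclusion}
Our constants are large, and we have not optimized their dependence on the block size $m$ or on $p$. The results therefore do not certify numerical budgets for the small batches considered in~\cite{buds}. Finding the sharp dependence on $m$ and $p$ is the natural next step. It is also open whether the term $q\ln q$ in~\eqref{eq:N} is needed when $\delta$ is much larger than $1/q$.

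To conclude, query-dependent tying and shuffling becomes differentially private once noise is added at collection. For small $\epsilon$ and $\delta\le1/N$, a batch with $N$ noisy rows supports $\Theta(\epsilon^2N/\ln(1/\delta))$ adaptively chosen blocks. Up to a constant factor, no encoder with bounded unbiased estimates supports more.

\begin{thebibliography}{99}
\bibitem{buds} P. Sengupta, S. Paul, S. Mishra. BUDS: Balancing utility and differential privacy by shuffling. arXiv:2006.04125, 2020.
\bibitem{rappor} \'U. Erlingsson, V. Pihur, A. Korolova. RAPPOR: Randomized aggregatable privacy-preserving ordinal response. CCS, 2014.
\bibitem{prochlo} A. Bittau et al. Prochlo: Strong privacy for analytics in the crowd. SOSP, 2017.
\bibitem{efmrtt} \'U. Erlingsson, V. Feldman, I. Mironov, A. Raghunathan, K. Talwar, A. Thakurta. Amplification by shuffling: From local to central differential privacy via anonymity. SODA, 2019.
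\bibitem{csuzz} A. Cheu, A. Smith, J. Ullman, D. Zeber, M. Zhilyaev. Distributed differential privacy via shuffling. EUROCRYPT, 2019.
\bibitem{blanket} B. Balle, J. Bell, A. Gasc\'on, K. Nissim. The privacy blanket of the shuffle model. CRYPTO, 2019.
\bibitem{fmt} V. Feldman, A. McMillan, K. Talwar. Hiding among the clones: A simple and nearly optimal analysis of privacy amplification by shuffling. FOCS, 2021.
\bibitem{bc} V. Balcer, A. Cheu. Separating local \& shuffled differential privacy via histograms. ITC, 2020.
\bibitem{drv} C. Dwork, G. Rothblum, S. Vadhan. Boosting and differential privacy. FOCS, 2010.
\bibitem{esa} \'U. Erlingsson, V. Feldman, I. Mironov, A. Raghunathan, S. Song, K. Talwar, A. Thakurta. Encode, shuffle, analyze privacy revisited: Formalizations and empirical evaluation. arXiv:2001.03618, 2020.
\bibitem{cz} A. Cheu, M. Zhilyaev. Differentially private histograms in the shuffle model from fake users. IEEE S\&P, 2022.
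\bibitem{ding} A. A. Ding, S. S. Wu, G. Miao, S. Chen. Reducing noise level in differential privacy through matrix masking. arXiv:2201.04211, 2022.
\bibitem{klp} G. Kuperberg, S. Lovett, R. Peled. Probabilistic existence of regular combinatorial structures. Geom. Funct. Anal. 27, 2017.
\bibitem{rs} O. Regev, N. Stephens-Davidowitz. An inequality for Gaussians on lattices. SIAM J. Discrete Math. 31, 2017.
\bibitem{hr} R. Hoberg, T. Rothvoss. A Fourier-analytic approach for the discrepancy of random set systems. SODA, 2019.
\bibitem{ctv} K. Costello, T. Tao, V. Vu. Random symmetric matrices are almost surely nonsingular. Duke Math. J. 135, 2006.
\bibitem{km} V. Koltchinskii, S. Mendelson. Bounding the smallest singular value of a random matrix without concentration. Int. Math. Res. Not., 2015.
\bibitem{zhang} T. Zhang. Covering number bounds of certain regularized linear function classes. J. Mach. Learn. Res. 2, 2002.
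\bibitem{bl} H. J. Brascamp, E. H. Lieb. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. J. Funct. Anal. 22, 1976.
\bibitem{od} R. O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\bibitem{su} T. Steinke, J. Ullman. Between pure and approximate differential privacy. J. Privacy and Confidentiality 7(2), 2016.
\end{thebibliography}
\end{document}
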